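\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\D{{\rm D}}
\def\Hel{{\rm H}}
\def\pen{{\rm pen}}
\def\bX{\mathbf{X}}
\def\bD{\mathbf{D}}
\def\bA{\mathbf{A}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cI{\mathcal{I}}
\def\cY{\mathcal{Y}}
\def\cR{\mathcal{R}}
\def\Xmax{{\rm X}_{\max}}
\def\Amax{{\rm A}_{\max}}

\title{Noisy Matrix Completion under Sparse Factor Models with Reused Sampling Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for noisy matrix completion usually assume that each column is observed through its own freshly drawn set of rows. In imaging and in educational testing, a few such masks are reused many times. We ask how many distinct masks are needed to retain the finite-sample error rate that Soni, Jain, Haupt and Gonella obtained for sparse factor models. At sampling rate $\gamma$, we show that $2/\gamma$ random masks, assigned to the columns at random, are enough, even in regimes where no two masks share more than two rows. For any number of Bernoulli masks, any finite model class and general likelihoods, an oracle inequality with leading constant $3$ holds on the rows that some mask covers. Penalized maximum likelihood can fail here; our estimator instead glues sequential predictors together by conditional proportional fitting. We also determine, up to a logarithmic factor, the minimax risk for sparse factor models over all designs with $G$ masks. It has a threshold at $G=1/\gamma$, where the coefficient term of the usual rate is replaced by its square root. For low-rank matrices in Gaussian noise, our approach runs in polynomial time.
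\end{abstract}

\begin{IEEEkeywords}
Block-wise missing data, dictionary learning, iterative proportional fitting, matrix completion, minimax rates.
\end{IEEEkeywords}

\section{Introduction}

In noisy matrix completion, one estimates a matrix $\bX^*\in\mathbb{R}^{n_1\times n_2}$ from corrupted observations of its entries on a set $\cS\subseteq[n_1]\times[n_2]$. Soni, Jain, Haupt and Gonella \cite{SJHG} studied this problem under \emph{sparse factor models}, in which $\bX^*=\bD^*\bA^*$ for an unknown dictionary $\bD^*$ with $r$ columns and a sparse matrix $\bA^*$. For bounded entries and several noise models, they showed that penalized maximum likelihood has per-element squared error of order
\begin{equation}\label{eq:rate}
\frac{n_1r+\|\bA^*\|_0}{m}\,\log(n_1\vee n_2),
\end{equation}
provided that each entry is observed independently with probability $\gamma=m/(n_1n_2)$.

Call the set of rows observed in a column its \emph{mask}. Independent sampling typically produces $n_2$ different masks. Two of the applications that motivate \cite{SJHG} produce very few.
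\begin{itemize}
\item \textbf{Demosaicing:} The columns are image patches, and the sensor records one color per pixel. A filter array built from a few tiles presents the same few masks to all patches.
\item \textbf{Learning Analytics:} The rows are questions and the columns are learners. Large assessments prepare a limited number of booklets and hand one to each learner at random. Split questionnaires work in the same way \cite{RG}.
\end{itemize}
This suggests a question: \emph{how many distinct masks does the rate \eqref{eq:rate} require?}

At least $1/\gamma$ masks are needed to cover the rows, and there is reason to expect that many more are needed. The analysis of \cite{SJHG} shows that any simple candidate which is close to $\bX^*$ on $\cS$ is close to it everywhere. With $G\le r$ masks this is false. The indicator matrix of $\cS$ then has a factorization with one nonzero coefficient per column, and it agrees on $\cS$ with the all-ones matrix. Moreover, two small random masks are usually disjoint, so the observed blocks cannot be aligned in pairs. We show that $2/\gamma$ random masks suffice nonetheless.

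\subsection{Our Contributions}

Our main result (Theorem~\ref{thm:main}) is an oracle inequality for reused random masks. It applies to an arbitrary penalized class of matrices, and its right-hand side does not depend on the number of masks. For sparse factor models it yields the rate \eqref{eq:rate} under Gaussian, Laplace, Poisson and one-bit observations, plus the unavoidable error on rows that lie in no mask (Corollary~\ref{cor:sf}).

We then find the best error attainable by any design with $G$ masks, up to a logarithmic factor and for every $G$ (Theorem~\ref{thm:budget}). The same theorem shows that the random assignment of masks is essential. With a fixed assignment, error $\epsilon$ requires order $r/(\gamma\epsilon)$ masks. Finally, for low-rank matrices we attain \eqref{eq:rate} from $2/\gamma$ masks in polynomial time (Theorem~\ref{thm:poly}). None of these results assumes incoherence or a condition number bound.

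\subsection{Connections with Existing Works}

Minimax lower bounds for sparse factor models under independent sampling appear in \cite{SH}. The work closest to our question is that of Tachella, Chen and Davies \cite{TCD}, who build on blind compressed sensing \cite{GE}; see also the survey \cite{TD}. They show that a $k$-dimensional signal set in $\mathbb{R}^{n_1}$ is determined by its images under almost every family of $G$ linear maps into $\mathbb{R}^s$, provided that $s>k+n_1/G$. This is an identifiability result for generic dense operators. It does not cover coordinate masks, and it leaves sample complexity aside. The one-bit version in \cite{TJ} also uses dense operators. Noise-free completability of generic low-rank matrices from a given pattern is characterized in \cite{PBN}.

Noisy low-rank completion from observed blocks is studied in \cite{BY,CCZ,ZCL,ZT}. These methods allow nonrandom patterns, and \cite{ZT} gives entrywise guarantees. They pass information through overlaps whose size is at least the rank, and they rely on spectral conditions. We require random patterns, but our pairwise overlaps may have bounded size. For sparse factors, an entire mask may be much smaller than the rank.

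Several of our tools are classical. The use of Bayes mixtures and the chain rule to bound estimation risk follows Barron; see \cite{YB}. Our update is the conditional form \cite{Cramer} of iterative proportional fitting \cite{DS,Csiszar}. Charging a random new observation against a bounded information budget is the idea behind the sampling lemma of \cite{KKT} and the pinning lemma of \cite{Montanari}. The anchor rows in Section~\ref{sec:budget} are familiar from test equating and from \cite{CCZ}. To our knowledge, the new step is Lemma~\ref{lem:glue}: one randomly ordered pass of proportional fitting turns prediction of observed entries into prediction of unobserved ones.

\subsection{Outline}

Section~\ref{sec:prob} presents the model, the estimator and the general result, and Section~\ref{sec:noise} specializes it. Section~\ref{sec:budget} treats arbitrary designs, and Section~\ref{sec:poly} gives the polynomial-time procedure. Section~\ref{sec:disc} discusses what remains open. Proofs are in the appendix.

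\subsection{Preliminaries}

For densities $p$ and $q$, let $\D(p\|q)$ be the Kullback--Leibler (KL) divergence and let $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Then $\Hel$ is a metric and $\Hel^2\le\D$. For matrices, put $\D(p_{\bX^*}\|p_{\bX})=\sum_{i,j}\D(p_{X^*_{ij}}\|p_{X_{ij}})$. We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|_{\max}$ for the largest magnitude of an entry, and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural unless a base is shown, $x_+=\max\{x,0\}$, and $c,C$ denote positive absolute constants.

\section{Problem Statement, Approach, and a General Recovery Result}\label{sec:prob}

Let $\cI$ be an interval, and let $\{p_x\}_{x\in\cI}$ be known, strictly positive densities on a common space $\cY$. The unknown $\bX^*$ has entries in $\cI$. The variables $Y_{ij}\sim p_{X^*_{ij}}$ are independent of each other and of the design. A design consists of masks $M_1,\dots,M_G\subseteq[n_1]$ and labels $c_1,\dots,c_{n_2}\in[G]$, and we observe $Y_{ij}$ on
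\[
\cS=\{(i,j): i\in M_{c_j}\}.
\]
The rows in $V=\bigcup_gM_g$ are called \emph{covered}. Except in Section~\ref{sec:budget}, the labels are independent, uniform on $[G]$, and independent of the masks.

The masks are generated by independent \emph{draws} whose outcomes are known to the estimator. Each draw inserts one row into one mask, or does nothing. We consider three designs, and write $\epsilon_G$ for the probability that a given row is uncovered.
\begin{itemize}
\item \textbf{Bernoulli masks:} There is one draw for each pair $(i,g)$, and it inserts $i$ into $M_g$ with probability $\gamma$. Here $\epsilon_G=(1-\gamma)^G$.
\item \textbf{Paired masks:} Each row has two draws, and each inserts that row into a uniformly random mask. Here $G\ge2$, $\gamma=2/G$ and $\epsilon_G=0$.
\item \textbf{Mosaic masks:} The rows come in triples, one for each pixel. For each triple and each mask, a draw inserts one uniformly random row of the triple. Here $\gamma=1/3$ and $\epsilon_G=(2/3)^G$.
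\end{itemize}
Let $\pi_\omega(i,g)$ be the probability that draw $\omega$ inserts $i$ into $M_g$. All three designs have the following properties.
\begin{itemize}
\item[(D1)] $\sum_\omega\pi_\omega(i,g)=\gamma$ for all $i$ and $g$.
\item[(D2)] If $i\in V\setminus M_g$ and $\pi_\omega(i,g)>0$, then some draw other than $\omega$ inserted $i$ into a mask.
\end{itemize}
Put $m=\gamma n_1n_2$. By (D1), each entry is observed with probability at most $\gamma$.

Let $\cX$ be a finite class of matrices with entries in $\cI$, with penalties satisfying $\sum_{\bX\in\cX}e^{-\pen(\bX)}\le1$. Given an ordering of the draws, list the insertions as $(i_1,g_1),(i_2,g_2),\dots$, omitting repeats. Insertion $u$ \emph{reveals} the entries $(i_u,j)$ with $c_j=g_u$. Let $T_u$ be the set of rows in mask $g_u$ before this insertion, and let $V_u=\{i_1,\dots,i_u\}$. Our estimator has three steps.

\emph{Step 1 (local prediction).} For every insertion $u$ and every column $j$, we predict entry $(i_u,j)$ as if column $j$ had label $g_u$ and had shown the values $z\in\cY^{T_u}$. Let $\mathcal{E}_{u,j}$ consist of the entries outside column $j$ that are revealed before insertion $u$, or by insertion $u$ in a column $j'<j$. Define the density
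\begin{equation}\label{eq:local}
P_{u,j}(y\mid z)\ \propto\ \sum_{\bX\in\cX}e^{-\pen(\bX)}\prod_{(i,j')\in\mathcal{E}_{u,j}}p_{X_{ij'}}(Y_{ij'})\ \prod_{i\in T_u}p_{X_{ij}}(z_i)\ \ p_{X_{i_uj}}(y).
\end{equation}

\emph{Step 2 (gluing).} For each column $j$, we maintain a joint density $Q_{u,j}$ on $\cY^{V_u}$. Start from $Q_{0,j}=1$ and set
\begin{equation}\label{eq:glue}
Q_{u,j}(z)=Q_{u-1,j}(z_{V_{u-1}})\,\frac{P_{u,j}(z_{i_u}\mid z_{T_u})}{Q_{u-1,j}(z_{i_u}\mid z_{T_u})},
\end{equation}
where the denominator is read as $1$ if $i_u\notin V_{u-1}$. The update either appends a coordinate or overwrites one conditional law. Note that $Q_{u,j}$ uses neither the label nor the data of column $j$.

\emph{Step 3 (output).} We produce a density $\widehat p_{ij}$ for each entry of a covered row. If $(i,j)\in\cS$, order the draws uniformly at random and return $P_{u,j}(\cdot\mid Y_{T_u,j})$, where $(i_u,g_u)=(i,c_j)$.

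If $i\in V\setminus M_{c_j}$, pick a draw $\omega$ with probability $\pi_\omega(i,c_j)/\gamma$, and independently pick a uniform ordering. Let $V^\omega$, $M_g^\omega$ and $Q_j^\omega$ be the covered rows, the masks and the density just before $\omega$. Repeat both choices until $i\in V^\omega$. By (D2), each trial succeeds with probability at least $1/2$. Return the conditional density of coordinate $i$ under $Q_j^\omega$, given that the coordinates in $M^\omega_{c_j}$ take the values observed in column $j$.

\begin{theorem}\label{thm:main}
For each of the three designs, every number of masks $G$, and every $\bX^*$,
\begin{equation}\label{eq:main}
\frac1{n_1n_2}\,\E\sum_{i\in V}\sum_{j=1}^{n_2}\D\big(p_{X^*_{ij}}\,\|\,\widehat p_{ij}\big)\ \le\ 3\min_{\bX\in\cX}\left\{\frac{\D(p_{\bX^*}\|p_{\bX})}{n_1n_2}+\frac{\pen(\bX)}{m}\right\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:main}. The right-hand side has the same form as the bound for independent sampling in \cite[Lemma A.1]{SJHG}. The class $\cX$ need not have any symmetry, and no uniform bound on the divergences is required.

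The masks may be almost disjoint. In the paired design, a mask has about $s=\gamma n_1$ rows, and two given masks share $s^2/(2n_1)$ rows on average. If $s=o(n_1^{1/4})$, a union bound shows that, with probability tending to one, no two masks share more than two rows.

\begin{remark}[Penalized maximum likelihood can fail]
Take Gaussian noise and paired masks, with $G\ge5$ fixed and $n_1,n_2\to\infty$. There are at most $2^{Gn_1}G^{n_2}$ binary matrices having at most $G$ distinct columns and at most $n_1/2$ ones in each column. Give each of them the penalty $\xi=\log(2^{Gn_1+1}G^{n_2})$. Add the all-ones matrix $\bX^*$, with penalty $\xi+1$. With probability tending to one, the indicator matrix of $\cS$ belongs to this class. It has the same likelihood as $\bX^*$ and a smaller penalty. For every positive regularization weight, penalized maximum likelihood then returns a matrix with per-element squared error at least $1/2$. The bound \eqref{eq:main} for the same class is $O(1/n_1+1/n_2)$.
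\end{remark}

\section{Implications for Specific Noise Models}\label{sec:noise}

Let $\cI\subseteq[-\Xmax,\Xmax]$ be compact. Suppose that, possibly after each observation is passed through a known random transformation, there are constants $v,K$ such that
\begin{equation}\label{eq:reg}
\frac{(x-x')^2}{v}\le\Hel^2(p_x,p_{x'})\le\D(p_x\|p_{x'})\le\frac{K(x-x')^2}{v}\qquad\text{for all }x,x'\in\cI.
\end{equation}
On covered rows, let $\widehat X_{ij}$ minimize $\Hel(p_x,\widehat p_{ij})$ over $x\in\cI$. On the other rows, put $\widehat X_{ij}=0$. Given $r$ and $\Amax$, define
\begin{equation}\label{eq:L}
N=\big\lceil2r\Amax\sqrt{n_1n_2}/\Xmax\big\rceil,\qquad L=\log(4Nrn_2).
\end{equation}
Under the conventions of \cite{SJHG}, namely $r\le n_2$, $\Amax\le n_1\vee n_2$ and $\Xmax\ge1$, we have $L=O(\log(n_1\vee n_2))$.

\begin{corollary}[Sparse Factor Completion with Reused Masks]\label{cor:sf}
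Assume \eqref{eq:reg}, and use the class $\cX$ of Appendix~\ref{a:cor}. For each of the three designs and every $\bX^*$ with entries in $\cI$,
\[
\frac{\E\|\widehat\bX-\bX^*\|_F^2}{n_1n_2}\le24\inf_{\bD,\bA}\left\{K\frac{\|\bX^*-\bD\bA\|_F^2}{n_1n_2}+(v+K\Xmax^2)\frac{(n_1r+\|\bA\|_0)L}{m}\right\}+\Xmax^2\,\epsilon_G,
\]
where $\bD\in\mathbb{R}^{n_1\times r}$ and $\bA\in\mathbb{R}^{r\times n_2}$ satisfy $\|\bD\|_{\max}\le1$ and $\|\bA\|_{\max}\le\Amax$.
\end{corollary}

The last term vanishes for paired masks. For the other designs it cannot be removed, since the data say nothing about an uncovered row of $\bD^*$. The four observation models of \cite{SJHG} satisfy \eqref{eq:reg} with the following constants, which we verify in Appendix~\ref{a:cor}.

\subsection{Additive Gaussian Noise}
For noise variance $\sigma^2\ge0$, we may take $v=6(\sigma^2+\Xmax^2)$ and $K=3$. Thus $2/\gamma$ paired masks give the exact-sparsity bound of \cite[Corollary III.1]{SJHG}, up to an absolute constant.

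\subsection{Additive Laplace Noise}
For noise density $\frac\tau2e^{-\tau|y|}$, we may take $v=12(1/\tau+\Xmax)^2$ and $K=6$. The additional factor $\tau\Xmax$ in \cite[Corollary III.2]{SJHG} does not arise.

\subsection{Poisson-distributed Observations}
With $\cI=[0,\Xmax]$, we may take $v=11\Xmax(1+\Xmax)$ and $K=11$. No lower bound on the rates is needed.

\subsection{One-bit Observations}
Let $\Pr(Y_{ij}=1)=F(X^*_{ij})$, where $F$ has density $f$. With extrema taken over $[-\Xmax,\Xmax]$, put
\[
c_F=\sup\frac1{F(1-F)}\cdot\sup f^2,\qquad c_F'=\inf\frac{f^2}{F(1-F)}.
\]
If both are positive and finite, we may take $v=8/c_F'$ and $K=4c_F/c_F'$. This gives the leading factor of \cite[Corollary III.4]{SJHG}.

\section{The Number of Masks Required}\label{sec:budget}

We now allow arbitrary designs. Fix integers $1\le k\le r/2$ and $1\le s\le n_1/4$. Let $\mathcal{F}$ consist of the products $\bD\bA$ such that $\|\bD\|_{\max}$, $\|\bA\|_{\max}$ and $\|\bD\bA\|_{\max}$ are at most $1$, and each column of $\bA$ has at most $k$ nonzero entries. The noise is Gaussian with $0\le\sigma\le1$.

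Let $R(G,s)$ be the infimum of $\sup_{\bX^*\in\mathcal{F}}\E\|\widehat\bX-\bX^*\|_F^2/(n_1n_2)$ over all estimators and all nonadaptive, possibly random, choices of labels and of $G$ masks with at most $s$ rows each. Put $m=sn_2$ and $\rho=Gs/n_1$, so that $\rho=\gamma G$ for $\gamma=s/n_1$. Define
\[
\psi(\delta,\kappa)=\min\left\{1,\ \delta+\kappa+(1-\rho)_++\frac{\kappa}{(\rho-1)_++\sqrt\kappa}\right\}.
\]

\begin{theorem}\label{thm:budget}
Let $L$ be as in \eqref{eq:L}, with $\Amax=\Xmax=1$. For every $G\ge1$,
\[
c\,\psi\!\left(\frac{n_1r}{m},\frac{k\lfloor\log_2(r/k)\rfloor}{s}\right)\le R(G,s)\le C\,\psi\!\left(\frac{n_1rL}{m},\frac{kL}{s}\right).
\]
If the labels are deterministic, the worst-case risk of every estimator is at least $\frac18\min\{1,r/(4\rho)\}$, even when the masks are random.
\end{theorem}

The proof is in Appendix~\ref{a:budget}. The two sides differ by a factor $O(L)$. Here $\delta$ and $\kappa$ are the dictionary and coefficient terms of \eqref{eq:rate}, and for small $\kappa$ there are four regimes.
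\begin{itemize}
\item For $\rho\ge2$, the risk is the usual $\delta+\kappa$.
\item For $1+\sqrt\kappa\le\rho\le2$, it is $\delta+\kappa/(\rho-1)$. Each column behaves as though it had only $s-n_1/G$ observations, which is a statistical counterpart of the condition $s>k+n_1/G$ in \cite{TCD}.
\item For $|\rho-1|\le\sqrt\kappa$, it is $\delta+\sqrt\kappa$. At $\rho=1$, the design that attains this rate gives up some rows in order to create overlap.
\item For $\rho\le1-\sqrt\kappa$, it is $\delta+1-\rho$.
\end{itemize}

\section{A Polynomial-Time Procedure for Dense Factors}\label{sec:poly}

Steps 2 and 3 work with other local predictors. If these are linear and Gaussian, every $Q_{u,j}$ is Gaussian, and \eqref{eq:glue} reduces to matrix algebra.

Suppose that $\bX^*$ has rank at most $r$, that $\|\bX^*\|_{\max}\le\Xmax$, and that the noise is $\mathcal{N}(0,\sigma^2)$. Add independent $\mathcal{N}(0,\Xmax^2)$ noise and divide by $(\sigma^2+\Xmax^2)^{1/2}$. The noise now has unit variance, and the entries lie in $[-1,1]$. Put $\nu=n_2/G$ and $\ell=\log(2n_1)$. For insertion $u$ and column $j$, let $t=|T_u|+1$ and $\lambda=\nu+t\ell$, and replace Step 1 by the following.
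\begin{enumerate}
\item Take the observed block with rows $T_u$ followed by $i_u$, and columns $\{j'\ne j:c_{j'}=g_u\}$. Let $\widehat W$ be its singular value decomposition truncated at rank $r$.
\item Let $h$ be the last diagonal entry of $\widehat W\widehat W^T(\widehat W\widehat W^T+\lambda I)^{-1}$.
\item If $h\le1/2$, let $w$ minimize $\|(-w^T,1)\widehat W\|^2+\lambda\|w\|^2$. Otherwise let $w=0$.
\item Set $P_{u,j}(\cdot\mid z)=\mathcal{N}(\langle w,z\rangle,1)$.
\end{enumerate}
On covered rows, let $\widehat X_{ij}$ be the mean of $\widehat p_{ij}$, clipped to $[-1,1]$ and returned to the original scale. Elsewhere put $\widehat X_{ij}=0$.

\begin{theorem}\label{thm:poly}
For Bernoulli or paired masks with $G\ge2$, this estimator uses an expected number of standard real matrix operations that is polynomial in $n_1$, $n_2$ and $G$. It satisfies
\[
\frac{\E\|\widehat\bX-\bX^*\|_F^2}{n_1n_2}\le C(\sigma^2+\Xmax^2)\,\frac{(\gamma G\,n_1+n_2)\,r\log(2n_1)}{m}+\Xmax^2\,\epsilon_G .
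\]
\end{theorem}

The proof is in Appendix~\ref{a:poly}. For paired masks, $\gamma G=2$ and $\epsilon_G=0$. The bound then has the order obtained in \cite{KLT} for nuclear norm methods under independent sampling.

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Extensions to Other Data Models}
Theorem~\ref{thm:main} depends on the model only through its code lengths. It therefore applies unchanged to discretized unions of subspaces, block models and nonnegative factorizations. Likewise, the design enters only through the independence of the draws and properties (D1) and (D2).

\subsection{Computation}
Like the estimator of \cite{SJHG}, the estimator of Corollary~\ref{cor:sf} takes exponential time. Theorem~\ref{thm:poly} gains nothing from sparsity, and its dictionary term carries a factor $\gamma G$ that Corollary~\ref{cor:sf} shows to be statistically unnecessary.

\subsection{Sharper Bounds}
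We have not closed the logarithmic gap in Theorem~\ref{thm:budget}. Its lower bounds hold without noise, and it does not determine the dependence on $\sigma$ near the threshold when $\sigma\gg1$.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

Call a strictly positive conditional density $P_{u,j}(\cdot\mid z)$, $z\in\cY^{T_u}$, a \emph{local predictor} if it is determined by the first $u$ insertions, the labels of the columns other than $j$, and the entries of those columns revealed by these insertions. Its cumulative loss on the observed entries is
\[
\cR=\E\sum_u\ \sum_{j:\,c_j=g_u}\D\big(p_{X^*_{i_uj}}\,\|\,P_{u,j}(\cdot\mid Y_{T_u,j})\big),
\]
where the expectation includes a uniform ordering of the draws. The following lemma is proved in Appendix~\ref{a:glue}.

\begin{lemma}\label{lem:glue}
For any local predictors, Steps 2 and 3 produce densities satisfying
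\[
\E\sum_{i\in V}\sum_{j=1}^{n_2}\D\big(p_{X^*_{ij}}\|\widehat p_{ij}\big)\le\Big(1+\frac2\gamma\Big)\cR .
\]
\end{lemma}

The densities \eqref{eq:local} are local predictors. Fix the design and the ordering, and sort $\cS$ first by insertion and then by column. When $c_j=g_u$, the entries preceding $(i_u,j)$ are exactly $\mathcal{E}_{u,j}\cup(T_u\times\{j\})$. The densities appearing in $\cR$ are therefore the successive conditionals of the mixture
\[
q(Y_\cS)=\frac{\sum_{\bX\in\cX}e^{-\pen(\bX)}\prod_{(i,j)\in\cS}p_{X_{ij}}(Y_{ij})}{\sum_{\bX\in\cX}e^{-\pen(\bX)}}.
\]
For each $\bX\in\cX$, we have $q(Y_\cS)\ge e^{-\pen(\bX)}\prod_\cS p_{X_{ij}}(Y_{ij})$. By the chain rule,
\begin{equation}\label{eq:mix}
\cR=\E\log\frac{\prod_\cS p_{X^*_{ij}}(Y_{ij})}{q(Y_\cS)}\le\pen(\bX)+\E\sum_{(i,j)\in\cS}\D(p_{X^*_{ij}}\|p_{X_{ij}})\le\pen(\bX)+\gamma\,\D(p_{\bX^*}\|p_{\bX}).
\end{equation}
Since $1+2/\gamma\le3/\gamma$, the lemma gives \eqref{eq:main}.\hfill$\square$

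\subsection{Proof of Corollary~\ref{cor:sf}}\label{a:cor}

Consider the factors for which the entries of $\bD$ and of $\bA/\Amax$ lie in $\{a/N:a\in\mathbb{Z},\,|a|\le N\}$. Let $\cX$ consist of their products, clipped entrywise to $\cI$. Assign the penalty $(n_1r+\|\bA\|_0+1)L$, minimized over representations. There are at most $e^{n_1rL}$ dictionaries, and at most $(2Nrn_2)^a=(e^L/2)^a$ coefficient matrices with $a$ nonzero entries. Hence $\sum e^{-\pen}\le2e^{-L}\le1$.

Given any admissible $\bD$ and $\bA$, round their entries toward zero onto these grids. This does not increase $\|\bA\|_0$, and it changes each entry of the product by at most $2r\Amax/N\le\Xmax/\sqrt{n_1n_2}$. Clipping does not increase the distance to $\bX^*$. We obtain $\bX\in\cX$ with
\[
\|\bX^*-\bX\|_F^2\le2\|\bX^*-\bD\bA\|_F^2+2\Xmax^2,\qquad\pen(\bX)\le2(n_1r+\|\bA\|_0)L.
\]
The triangle inequality gives $\Hel(p_{\widehat X_{ij}},p_{X^*_{ij}})\le2\Hel(\widehat p_{ij},p_{X^*_{ij}})$, so
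\begin{equation}\label{eq:proj}
(\widehat X_{ij}-X^*_{ij})^2\le4v\,\D(p_{X^*_{ij}}\|\widehat p_{ij}).
\end{equation}
By \eqref{eq:main} and \eqref{eq:reg}, the covered rows contribute at most $12\{K\|\bX^*-\bX\|_F^2/(n_1n_2)+v\,\pen(\bX)/m\}$. The uncovered rows contribute at most $\Xmax^2\epsilon_G$. This proves the corollary.\hfill$\square$

It remains to verify \eqref{eq:reg} for the four models. Write $d=|x-x'|$, and note that $2(1-e^{-y})\ge3y/2$ for $0\le y\le1/2$.

\emph{Gaussian.} Add noise to bring the variance to $\varsigma^2=\sigma^2+\Xmax^2$. Then $\D=d^2/(2\varsigma^2)$, and $\Hel^2=2(1-e^{-y})$ with $y=d^2/(8\varsigma^2)\le1/2$. Thus $\Hel^2\ge d^2/(6\varsigma^2)$.

\emph{Laplace.} Let $1/\tau'=1/\tau+\Xmax$. With probability $1-(\tau'/\tau)^2$, add independent Laplace$(\tau')$ noise. Multiplying characteristic functions shows that the total noise is Laplace$(\tau')$. Then $\D=\tau'd-1+e^{-\tau'd}\le(\tau'd)^2/2$. With $y=\tau'd/2\le1$,
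\[
\Hel^2=2\big(1-(1+y)e^{-y}\big)=2\int_0^yze^{-z}\,dz\ge y^2/e\ge(\tau'd)^2/12 .
\]

\emph{Poisson.} Retain each count with probability $a=1/(1+\Xmax)$, and add an independent Poisson variable of mean $\mu_0=a\Xmax\le1$. The new rate is $\mu=ax+\mu_0\in[\mu_0,2\mu_0]$. Then $\D\le(\mu-\mu')^2/\mu_0=d^2/(\Xmax(1+\Xmax))$. Also $\Hel^2=2(1-e^{-y})$, where $y=(\sqrt\mu-\sqrt{\mu'})^2/2$ lies between $(\mu-\mu')^2/(16\mu_0)$ and $1/2$. Thus $\Hel^2\ge(\mu-\mu')^2/(11\mu_0)$.

\emph{One-bit.} The bounds $\D\le c_Fd^2/2$ and $\Hel^2\ge c_F'd^2/8$ appear in the proof of \cite[Corollary III.4]{SJHG}.

\subsection{Proof of Theorem~\ref{thm:budget}}\label{a:budget}

\subsubsection{Upper Bound}

Let $\delta=n_1rL/m$, $\kappa=kL/s$ and $x=(\rho-1)_+$. If $\delta>1$ or $\kappa>1$, the zero estimate suffices. Otherwise put
\[
G'=\min\{G,\lceil2n_1/s\rceil\},\qquad\theta=\tfrac12\min\{1,\max\{x,\sqrt\kappa\}\},\qquad t=\lfloor\theta s\rfloor,\qquad\nu=\lfloor n_2/G'\rfloor .
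\]
Since $L\ge2$, we have $\theta s\ge\kappa s/2\ge1$, so $t\ge\theta s/2$. Also $G'\le3n_1/s\le n_2$, because $\delta\le1$ and $rL\ge4$. Hence $\nu\ge m/(6n_1)$.

Build a template with $G'$ masks. All of them contain the same $t$ anchor rows, and each receives up to $s-t$ further rows of its own, until the rows run out. Give each mask at least $\nu$ columns. The design is this template with its rows and columns permuted independently and uniformly at random.

The uncovered fraction of rows is at most $(1-\min\{\rho,2\}(1-\theta))_+$. If $x\ge\sqrt\kappa$, this is zero, because $(1+y)(1-y/2)\ge1$ for $0\le y\le1$. If $x<\sqrt\kappa$, it is at most $(1-\rho)_++\theta\le(1-\rho)_++\kappa/(x+\sqrt\kappa)$.

Every position $(i,j)$ in a covered row of the template lies in a $t\times\nu$ rectangle whose other positions are all observed. Indeed, add $t-1$ anchor rows to $i$, and add to $j$ another $\nu-1$ columns belonging to a mask that contains $i$. Fix one such rectangle. Order its entries uniformly at random, and predict the target from the entries that precede it. For this prediction, use the Bayes mixture over the $t\times\nu$ version of the class in Appendix~\ref{a:cor}, with the same $N$ and $L$.

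Given the image of the rectangle under the permutations, the target is uniform within it and independent of the ordering. Its expected KL loss is therefore the cumulative loss on the rectangle divided by $t\nu$. The submatrix has a factorization with at most $k\nu$ nonzero coefficients. As in \eqref{eq:mix}, its cumulative loss is at most $(tr+k\nu+1)L+1$. By \eqref{eq:proj}, the expected squared error at the target is at most
\[
C\Big(\frac r\nu+\frac kt\Big)L\le C\Big(\delta+\frac\kappa\theta\Big)\le C\Big(\delta+\kappa+\frac{\kappa}{x+\sqrt\kappa}\Big).
\]
Adding the uncovered fraction proves the upper bound.

\subsubsection{Lower Bounds}

Now put $b=\lfloor\log_2(r/k)\rfloor\ge1$, $\delta=n_1r/m$, $\kappa=kb/s$ and $\theta=(\rho-1)_++\sqrt\kappa$. We use four priors on $\mathcal{F}$ that do not depend on the design, and show that the sum of their Bayes risks is at least $c\,\psi(\delta,\kappa)$ for every fixed design. Averaging then covers random designs.

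We may give the estimator the noise-free entries on $\cS$, along with any side information. An entry that remains a fair random sign contributes at least $1$ to the expected squared error. Since $s\le n_1/4$, any set of at least $n_1/2$ rows contains at least $n_1n_2/4$ unobserved entries.

\emph{(a) Uncovered rows.} Let $\epsilon\ge(1-\rho)_+$ be the uncovered fraction. Make each row a constant, independent random sign. The risk is at least $\epsilon$.

\emph{(b) The dictionary.} Let $\bD$ have independent random signs. Put $d=m/n_1$ and $\eta=\min\{1,r/(4d)\}$. Independently, each column is a uniformly random column of $\bD$ with probability $\eta$, and is zero otherwise. Reveal these choices. At least half of the rows have at most $2d$ observed entries. Consider an unobserved entry in such a row. It is nonzero with probability $\eta$. Given this, the probability that an observed entry of its row uses the same dictionary column is at most $2d\eta/r\le1/2$. If none does, the entry is a fair sign. The risk is thus at least $\eta/8=\frac18\min\{1,\delta/4\}$.

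If the labels are deterministic, let all columns with the same label make one common choice. At least half of the rows lie in at most $2\rho$ masks. The same argument with $d=\rho$ proves the last assertion of the theorem.

\emph{A parity prior.} For the remaining two terms, fix $t>0$ and put $\eta=\min\{1,kb/(2t)\}$. All of the following choices are independent. Row $i$ is active with probability $\eta$, and receives a uniform type $l_i\in[k]$, a uniform vector $v_i\in\mathbb{F}_2^b$ and a uniform bit $\beta_i$. Column $j$ receives uniform vectors $z_{j,1},\dots,z_{j,k}\in\mathbb{F}_2^b$. Inactive rows are zero, and active rows are given by
\[
X^*_{ij}=(-1)^{\beta_i+\langle v_i,\,z_{j,l_i}\rangle}.
\]
This matrix lies in $\mathcal{F}$. To see this, use one dictionary column for each of the $k2^b\le r$ pairs $(l,z)$, with entries $(-1)^{\beta_i+\langle v_i,z\rangle}$ on the active rows of type $l$ and zeros elsewhere.

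Reveal the activities, the types and the vectors $v_i$. The remaining variables $(\beta,z)$ are uniform on a vector space. An active entry is therefore a fair sign whenever some translation of $(\beta,z)$ flips it and preserves all observed entries.

Say that row $i$ \emph{escapes} a set $O\not\ni i$ if $i$ is active and there is a $w\in\mathbb{F}_2^b$ with $\langle v_i,w\rangle=1$ and $\langle v_{i'},w\rangle=0$ for all active $i'\in O$ of type $l_i$. If $|O|\le t$, the number of such $i'$ has mean at most $b/2$, so it is less than $b$ with probability at least $1/2$. In that case $v_i$ lies outside the span of their vectors with probability at least $1/2$. Hence $i$ escapes $O$ with probability at least $\eta/4$.

\emph{(c) The coefficients.} Take $t=s$. If $(i,j)$ is unobserved and $i$ escapes $M_{c_j}$, then adding $w$ to $z_{j,l_i}$ flips $X^*_{ij}$ and preserves the observations. The risk is at least $\frac3{16}\min\{1,\kappa/2\}$.

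\emph{(d) Alignment of the masks.} It remains to obtain the term $\kappa/\theta$. If $\theta>1/8$, it follows from (c). If $\epsilon\ge\sqrt\kappa$, it follows from (a). Assume therefore that $\epsilon<\sqrt\kappa\le\theta\le1/8$, and take $t=8\theta s$.

Call a row \emph{private} if it lies in exactly one mask, and let $O_g$ be the set of non-private rows of $M_g$. We have
\[
\sum_g|M_g|-|V|\le(\rho-1+\epsilon)n_1\le\theta n_1 .
\]
It follows that at least $3n_1/4$ rows are private, and that $\sum_g|O_g|\le2\theta n_1$. At most $n_1/(4s)$ masks have $|O_g|>t$, and together they contain at most $n_1/4$ rows. So at least $n_1/2$ rows are private to a mask with $|O_g|\le t$.

Let $i$ be such a row, private to mask $g$, and suppose that it escapes $O_g$. Add $w$ to $z_{j',l_i}$ for every column $j'$ with label $g$. Also add $\langle v_{i'},w\rangle$ to $\beta_{i'}$ for every private row $i'$ of $M_g$ of type $l_i$. In the columns with label $g$, the two changes cancel on the private rows of $M_g$, and the rows of $O_g$ are unaffected. No other observed entry changes. However, every unobserved entry of row $i$ is flipped. The risk is thus at least $\eta/16=\frac1{16}\min\{1,\kappa/(16\theta)\}$.\hfill$\square$

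\subsection{Proof of Theorem~\ref{thm:poly}}\label{a:poly}

We work on the normalized scale and first analyze one regression.

\begin{lemma}\label{lem:ridge}
Choose a uniformly random sequence of $t$ distinct rows. Let $x_j\in[-1,1]^t$ be column $j$ of $\bX^*$ on these rows, and put $\Sigma=n_2^{-1}\sum_jx_jx_j^T$. Independently, include each column in a set $J$ with probability $1/G$. Compute $w$ from the noisy block on these rows and the columns $J$, as in Section~\ref{sec:poly}, and put $\phi=(-w^T,1)^T$. Then
\[
\E\big[\phi^T\Sigma\phi+\|w\|^2\big]\le Cr\Big(\frac1t+\frac\ell\nu\Big).
\]
\end{lemma}

\begin{proof}
Let $W$ be the noise-free block, $\Xi$ its noise, and $\Delta=\widehat W-W$, with last row $\Delta_t$. Since $W$ has rank at most $r$, we have $\|\Delta\|\le2\|\Xi\|$ and $\|\Delta\|_F^2\le8r\|\Xi\|^2$. Given $J$, the probability that $\|\Xi\|>\sqrt t+\sqrt{|J|}+y$ is at most $e^{-y^2/2}$ \cite{DSz}. In particular, $\E\|\Xi\|^2\le C\lambda$. The rows are exchangeable, and the matrix defining $h$ has trace at most $r$. Therefore
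\begin{equation}\label{eq:exch}
\E h\le r/t,\qquad\E\|\Delta_t\|^2\le Cr\lambda/t .
\end{equation}
The minimum of $\phi^T(\widehat W\widehat W^T+\lambda I)\phi$ subject to $\phi_t=1$ equals $1/[(\widehat W\widehat W^T+\lambda I)^{-1}]_{tt}=\lambda/(1-h)$. So for $h\le1/2$,
\begin{equation}\label{eq:lev}
\|\phi^T\widehat W\|^2+\lambda\|w\|^2=\frac{\lambda h}{1-h}\le2\lambda h .
\end{equation}
In all cases, $\|w\|^2\le\min\{2h,1\}$.

Next we compare $WW^T$ with $\nu\Sigma$. Let $\Lambda={\rm diag}(t,\dots,t,1)$, $a=56\ell$ and $y_j=(\nu\Sigma+a\Lambda)^{-1/2}x_j$. Then $\|y_j\|^2\le2/a$ and $G^{-1}\sum_jy_jy_j^T\preceq I$. The matrix Bernstein inequality \cite{Tropp} states that independent, centered, symmetric $t\times t$ matrices $Z_j$ with $\|Z_j\|\le B$ and $\|\sum_j\E Z_j^2\|\le S$ satisfy
\[
\Pr\Big(\Big\|\sum_jZ_j\Big\|\ge y\Big)\le2t\exp\Big(-\frac{y^2/2}{S+By/3}\Big).
\]
Apply it to $Z_j=(\mathbf{1}\{j\in J\}-1/G)\,y_jy_j^T$, with $B=S=2/a$ and $y=1/2$. Except with probability $2te^{-3\ell}$, we obtain
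\begin{equation}\label{eq:dom}
\nu\Sigma\preceq2WW^T+56\,\ell\Lambda .
\end{equation}
Moreover, $\Pr(|J|>2\nu+2\ell)\le e^{-2\ell}$, since $\E e^{|J|}\le e^{2\nu}$. Together with the Gaussian bound at $y=2\sqrt\ell$, this shows that \eqref{eq:dom} and $\|\Xi\|^2\le C\lambda$ both hold outside an event of probability at most $n_1^{-2}$.

Suppose that both hold and that $h\le1/2$. We have $\|\phi^TW\|\le\|\phi^T\widehat W\|+\|w\|\|\Delta\|+\|\Delta_t\|$. By \eqref{eq:lev} and \eqref{eq:dom},
\[
\nu\,\phi^T\Sigma\phi\le2\|\phi^TW\|^2+56\,\ell\,(t\|w\|^2+1)\le C\big(\lambda h+\|\Delta_t\|^2+\ell\big).
\]
If $h>1/2$, then $\phi^T\Sigma\phi=\Sigma_{tt}\le2h$. On the exceptional event, $\phi^T\Sigma\phi\le2t$, which contributes at most $2/t$ to the expectation. Taking expectations and using \eqref{eq:exch} proves the lemma, since $\lambda/(t\nu)=1/t+\ell/\nu$.
\end{proof}

Both designs are invariant under permutations of the rows. Given $|M_g|\ge t$, the first $t$ rows inserted into mask $g$ therefore form a uniform sequence. The predictor for column $j$ uses a set of columns distributed as $J$ conditioned on $j\notin J$, and this event has probability at least $1/2$. Averaged over the noise in column $j$, its KL loss is $\frac12[(\phi^Tx_j)^2+\|w\|^2]$. Finally, $c_j=g$ with probability $1/G$, independently of the predictor. Summing over $j$ and applying Lemma~\ref{lem:ridge} gives
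\[
\cR\le\frac{n_2}{G}\sum_{g=1}^G\sum_{t=1}^{n_1}\Pr(|M_g|\ge t)\,Cr\Big(\frac1t+\frac\ell\nu\Big)\le Cr\ell\,(n_2+\gamma Gn_1).
\]

Appending or overwriting a conditional law by $\mathcal{N}(\langle w,z\rangle,1)$ preserves the class of centered nondegenerate Gaussians. Each update \eqref{eq:glue} thus takes $O(n_1^3)$ arithmetic operations, and there are at most $n_1G$ insertions. Step 3 needs at most two trials per entry on average. This proves the claim on running time.

Each $\widehat p_{ij}$ is a Gaussian $\mathcal{N}(\mu,\varsigma^2)$. Minimizing over $\varsigma$ shows that
\[
\D\big(\mathcal{N}(x,1)\,\|\,\mathcal{N}(\mu,\varsigma^2)\big)\ge\tfrac12\log\big(1+(x-\mu)^2\big)\ge\tfrac15\min\{(x-\mu)^2,4\}.
\]
The squared error of the clipped mean is therefore at most five times the KL loss. Lemma~\ref{lem:glue} now bounds the per-element error from covered rows by $15\cR/m$. Rescaling and adding the uncovered rows completes the proof.\hfill$\square$

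\subsection{Proof of Lemma~\ref{lem:glue}}\label{a:glue}

The observed entries contribute exactly $\cR$, which we may assume is finite. For the others, we track the divergence of $Q_{u,j}$ from the true law of column $j$. Each update increases it by the error of a local predictor. If the row was already covered, the update also decreases it by the error made at that row before it joined the mask. Since the divergence stays nonnegative, the first kind of error bounds the second.

\subsubsection{A Pathwise Inequality}

Fix $j$ and write $p_i=p_{X^*_{ij}}$. Condition on the draws, on their ordering, and on the labels and complete noisy values of all other columns. This fixes every $P_{u,j}$ and $Q_{u,j}$. The label $c_j$ is still uniform, and the noisy column $Z=(Y_{ij})_{i\in[n_1]}$ is independent of it, with density $\prod_ip_i$. Define
\[
\Phi_u=\D\Big(\prod_{i\in V_u}p_i\,\Big\|\,Q_{u,j}\Big),\qquad a_{u,j}=\E_Z\,\D\big(p_{i_u}\|P_{u,j}(\cdot\mid Z_{T_u})\big),\qquad b_{u,j}=\E_Z\,\D\big(p_{i_u}\|Q_{u-1,j}(z_{i_u}=\cdot\mid Z_{T_u})\big),
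\]
where $b_{u,j}=0$ if $i_u\notin V_{u-1}$. We claim that
\begin{equation}\label{eq:step}
\Phi_u+b_{u,j}=\Phi_{u-1}+a_{u,j}.
\end{equation}
If $i_u\notin V_{u-1}$, this is the chain rule. Otherwise let $U=V_{u-1}\setminus(T_u\cup\{i_u\})$ and factor
\[
Q_{u-1,j}(z)=Q_{u-1,j}(z_{T_u})\,Q_{u-1,j}(z_{i_u}\mid z_{T_u})\,Q_{u-1,j}(z_U\mid z_{T_u},z_{i_u}).
\]
The update replaces only the middle factor, so $Q_{u,j}$ is again a positive density. The chain rule splits each of $\Phi_{u-1}$ and $\Phi_u$ into three terms, of which the first and third agree. Since the coordinates of $Z$ are independent, the middle terms are $b_{u,j}$ and $a_{u,j}$, respectively. This proves \eqref{eq:step}. As $\Phi_0=0$ and $\Phi_u\ge0$, summation gives
\begin{equation}\label{eq:path}
\sum_ub_{u,j}\le\sum_ua_{u,j}.
\end{equation}
(If the right-hand side is finite, then \eqref{eq:step} shows inductively that all terms are finite.)

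\subsubsection{Averaging over Labels and Draws}

Because $c_j$ is uniform and independent of $Z$ and of everything we conditioned on,
\begin{equation}\label{eq:a}
\sum_j\E\sum_ua_{u,j}=G\,\cR .
\end{equation}
For a draw $\omega$, a row $i$ and a mask $g$, define
\[
B^\omega_j(i,g)=\mathbf{1}\{i\in V^\omega\setminus M^\omega_g\}\ \D\big(p_i\,\|\,Q^\omega_j(z_i=\cdot\mid Z_{M^\omega_g})\big),
\]
read as zero when the indicator vanishes. If $\omega$ makes insertion $u$, then $b_{u,j}=\E_ZB_j^\omega(i_u,g_u)$. If $\omega$ repeats an earlier insertion $(i,g)$, then $B_j^\omega(i,g)=0$.

Given the ordering, the array $B^\omega_j$ depends on the draws only through the outcomes of those preceding $\omega$. It is therefore independent of the outcome of $\omega$. It is also independent of $c_j$. Using these two facts in turn,
\begin{equation}\label{eq:b}
\E\sum_ub_{u,j}=\sum_\omega\sum_{i,g}\pi_\omega(i,g)\,\E B^\omega_j(i,g)=G\ \E\sum_i\sum_\omega\pi_\omega(i,c_j)\,B^\omega_j(i,c_j).
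\end{equation}
Combining \eqref{eq:path}, \eqref{eq:a} and \eqref{eq:b}, the factor $G$ cancels and we obtain
\begin{equation}\label{eq:cancel}
\E\sum_{i,j}\sum_\omega\pi_\omega(i,c_j)\,B^\omega_j(i,c_j)\le\cR .
\end{equation}

\subsubsection{The Unobserved Entries}

Fix the draws, the labels and the data, and let $i\in V\setminus M_{c_j}$. A trial in Step 3 succeeds with probability at least $1/2$. On success, the resulting loss is $B^\omega_j(i,c_j)$; on failure, this quantity is zero. The expected loss of $\widehat p_{ij}$ over the randomness of Step 3 is therefore at most
\[
\frac2\gamma\ \E_{\rm ordering}\sum_\omega\pi_\omega(i,c_j)\,B^\omega_j(i,c_j).
\]
By \eqref{eq:cancel}, the unobserved entries of covered rows contribute at most $2\cR/\gamma$ in total.\hfill$\square$

\end{document}
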